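# HOW DIFFICULT CAN JOINT DIAGONALIZATION OF WELL-CONDITIONED DATA BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Afsari traced the noise sensitivity of non-orthogonal joint diagonalization to the modulus of uniqueness and the condition number of the unknown diagonalizer. We ask how far the second factor can be replaced by the conditioning of the data. Consider exactly jointly diagonalizable real symmetric $n\times n$ matrices $C_i$, with modulus at most $\rho$ and with $\sum_i C_i^2$ of condition number at most $\chi$. We measure first-order sensitivity to worst-case noise in the Frobenius norm. For fixed $\rho,\chi$ with $\rho\chi<1$, the sensitivity is $o(\sqrt n)$. The constant $1$ is best possible: for $\rho=1/m$ and $\chi=m$, with $m\ge2$ an integer, the sensitivity is unbounded already in dimension $m+1$. Below the threshold, the worst case still grows as a power of $n$ whenever $\chi>1$, while that of the orthogonal problem stays bounded. For $3\rho\chi<1$, our upper and lower bounds on the exponent both equal $(1+o(1))\ln\chi/(4\ln(1/\rho))$ as $\rho\to0$. The lower bounds apply to every method that is exact on noise-free data.

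***Index Terms*—** Joint Diagonalization, Modulus of Uniqueness, Condition Number, Lower Bounds, Operator Scaling

## 1. INTRODUCTION

Call real symmetric $n\times n$ matrices $\{C_i\}_{i=1}^N$, $n\ge2$, an *exact set* if

$$C_i=A\Lambda_iA^T,\qquad 1\le i\le N, \tag{1}$$

with $A$ non-singular and each $\Lambda_i$ diagonal. The *profile* $\lambda_k\in\mathbb R^N$ lists the $k$-th diagonal entries of the $\Lambda_i$. We assume that no profile is zero, and write $\rho_{kl}$ for the cosine of the angle between $\lambda_k$ and $\lambda_l$. The *modulus of uniqueness* is $\max_{k\ne l}|\rho_{kl}|$. When it is below one, $A$ is determined up to the order and scale of its columns [1].

The perturbation analysis in [1, 2] identifies two sources of difficulty in Non-Orthogonal Joint Diagonalization (NOJD): a modulus near one, and a large condition number $\kappa(A)$. The second is absent from Orthogonal Joint Diagonalization (OJD) [3]. Later non-asymptotic bounds [4, 5] are also expressed through the unknown diagonalizer. Its condition number has been bounded under a positive definiteness assumption [6]. Without definiteness, one would like to know whether a small modulus and well-conditioned data suffice to make NOJD easy.

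We measure the conditioning of the data by that of

$$M=\sum_{i=1}^N C_i^2 .$$

If the modulus is at most $\rho$ and $\kappa(M)\le\chi$, the answer depends on the product $\rho\chi$. For $\rho\chi<1$ we bound $\kappa(A)$ polynomially in $n$. At $\rho\chi=1$ there is no bound at all when $1/\rho$ is an integer. Polynomial growth occurs however small the modulus is, and even if every $C_i$ is nearly a multiple of an orthogonal matrix.

The closest earlier results concern scaling problems. After a normalization, $A^{-1}$ transforms the data into a set with $\sum_i\Lambda_i^2=I$, so it solves an operator scaling problem. Kwok, Lau and Ramachandran [7] bound the condition number of such a solution by $1+O(\epsilon\log n/\lambda)$. They require an input with imbalance $\epsilon$ and spectral gap $\lambda$ satisfying $\lambda^2\ge C\epsilon\log n$. For non-negative matrices, K. He [8] bounds the logarithmic size of the scaling by $O(\log n)$ at fixed imbalance. One of the spectral conditions there also asks that a product involving the imbalance be below one.

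Our upper bound is of the same kind as He's, but neither result covers our setting. Our scalings are full matrices, the imbalance does not shrink with $n$, and the scaled map $X\mapsto\sum_i\Lambda_iX\Lambda_i$ has no spectral gap, because it fixes every diagonal matrix.

Section 2 reduces sensitivity to $\kappa(A)$. Section 3 proves the upper bounds. Section 4 constructs the examples and compares the exponents.

## 2. SENSITIVITY OF OJD AND NOJD

We write $X^\circ$ for $X$ with its diagonal set to zero, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the positive semidefinite order.

**Definition 1** *For $0<\rho<1$ and $\chi\ge1$, let $\mathcal C_n(\rho,\chi)$ be the class of exact sets of $n\times n$ matrices, with any $N$, whose modulus of uniqueness is at most $\rho$ and for which $\kappa(M)\le\chi$.*

For NOJD we scale the columns of $A$ so that every profile has unit length. Then $\kappa(A)$ is a function of the data.

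In [1], the joint diagonalizer $B$ of the noisy matrices $C_i+tE_i$, with $E_i$ symmetric, is defined by the vanishing of $\big(\sum_iX_i^\circ X_i\big)^\circ$, where $X_i=B(C_i+tE_i)B^T$. Let $e_{kl}\in\mathbb R^N$ list the $(k,l)$ entries of the matrices $A^{-1}E_iA^{-T}$. Theorem 4 of [1] gives $B=(I+t\Delta)A^{-1}+o(t)$ up to scale and permutation, where $\Delta$ has zero diagonal and

$$\begin{bmatrix}1&\rho_{kl}\\ \rho_{kl}&1\end{bmatrix}\begin{bmatrix}\Delta_{kl}\\ \Delta_{lk}\end{bmatrix}=-\begin{bmatrix}\langle e_{kl},\lambda_l\rangle\\ \langle e_{kl},\lambda_k\rangle\end{bmatrix}. \tag{2}$$

Equivalently, $\Delta_{kl}\lambda_l+\Delta_{lk}\lambda_k$ is the orthogonal projection of $-e_{kl}$ onto the span of $\lambda_k,\lambda_l$.

**Definition 2** *The sensitivity of an exact set is*

$$S=\|M\|^{1/2}\max\Big\{\|\Delta\|_F:\ \sum_i\|E_i\|_F^2=1\Big\}.$$

*We write $S_n(\rho,\chi)$ for its supremum over $\mathcal C_n(\rho,\chi)$.*

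The factor $\|M\|^{1/2}$ makes $S$ invariant under a common rescaling of the data.

### 2.1. The Orthogonal Case

In OJD the matrix $A$ is orthogonal and the profiles keep their lengths. The eigenvalues of $M$ are then the numbers $|\lambda_k|^2$. The first-order formula of [3], restated as Theorem 3 of [1], gives $|\Delta_{kl}|\le|e_{kl}|/|\lambda_k-\lambda_l|$. Since $|\lambda_k-\lambda_l|^2\ge2(1-\rho)|\lambda_k||\lambda_l|$, the corresponding sensitivity satisfies

$$S_{\rm OJD}\le\sqrt{\frac{\chi}{2(1-\rho)}}. \tag{3}$$

This holds in every dimension, with no condition on $\rho\chi$.

### 2.2. The Non-Orthogonal Case

For the rest of this section and in Section 3, we rescale the data so that the least eigenvalue of $M$ is $1$. Put

$$G=A^TA,\qquad \Phi(X)=\sum_i\Lambda_iX\Lambda_i .$$

The map $\Phi$ multiplies the $(k,l)$ entry of $X$ by $\rho_{kl}$, where $\rho_{kk}=1$. It preserves the identity, the trace and the order $\preceq$. As $M=A\Phi(G)A^T$, a set in $\mathcal C_n(\rho,\chi)$ satisfies

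$$G^{-1}\preceq\Phi(G)\preceq\chi G^{-1}. \tag{4}$$

In particular $\|G^{-1}\|\le\|G\|$. Since $\kappa(A)^2=\|G\|\|G^{-1}\|$, it follows that

$$\|A^{-1}\|^2\le\kappa(A)\le\|A\|^2. \tag{5}$$

**Theorem 1** *Every set in $\mathcal C_n(\rho,\chi)$ satisfies*

$$\frac{\kappa(A)}{2\sqrt2}\le S\le\kappa(A)\sqrt{\frac{\chi}{2(1-\rho)}}.$$

*The lower bound is witnessed by a curve of exact sets through the given set, all with the same modulus. It therefore holds for every method that returns an exact diagonalizer on exact sets.*

*Proof.* The projection form of (2) gives $(1-\rho)(\Delta_{kl}^2+\Delta_{lk}^2)\le|e_{kl}|^2$. Summing over $k<l$,

$$\|\Delta\|_F^2\le\frac{\|A^{-1}\|^4}{2(1-\rho)}\sum_i\|E_i\|_F^2 .$$

The upper bound follows from (5) and $\|M\|\le\chi$.

For the lower bound, take a singular value decomposition $A=\sum_j\sigma_ju_jv_j^T$ with $\sigma_1\ge\dots\ge\sigma_n$, and put $Z=u_nu_1^T$. The matrices

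$$C_i(t)=(I+tZ)C_i(I+tZ)^T$$

form an exact set with the original profiles. Their derivatives at $t=0$ are $E_i=ZC_i+C_iZ^T$, so

$$\sum_i\|E_i\|_F^2\le4u_1^TMu_1\le4\|M\|.$$

Since $Z^2=0$, their diagonalizer is

$$A^{-1}(I-tZ)=\big(I-t\kappa(A)v_nv_1^T\big)A^{-1}.$$

After row scaling this gives $\Delta=-\kappa(A)(v_nv_1^T)^\circ$, which is also the solution of (2).

The diagonal entries of $v_nv_1^T$ sum to zero, and their absolute values sum to at most $1$. Each thus has absolute value at most $1/2$, and their squares sum to at most $1/2$. Hence $\|\Delta\|_F\ge\kappa(A)/\sqrt2$. ∎

For fixed $\rho$ and $\chi$, the definition in [1] is therefore optimal up to a constant. It remains to find how large $\kappa(A)$ can be.

## 3. UNIQUENESS AND THE CONDITIONING OF THE DIAGONALIZER

**Theorem 2** *Let $\rho\chi<1$, and take a set in $\mathcal C_n(\rho,\chi)$, normalized as above.*

*(a) For every $r$ with $\rho<r<1/\chi$, put $K=\chi^{3/2}/\big((r-\rho)(1-r\chi)\big)$. Then*

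$$\kappa(A)\le\|A\|^2\le2K\,n^{\frac{\ln\chi}{2\ln(1/r)}},\qquad \|A^{-1}\|_F^2\le Kn .$$

*(b) If $3\rho\chi<1$, then*

$$\kappa(A)\le\frac{4\chi^{3/2}}{\rho(1-3\rho\chi)}\,n^{\frac{\ln\chi}{4\ln(1/(3\rho))}} .$$

The exponent in (a) is less than $1/2$. To prove the theorem, we show that the dominant eigenspace of $G$ has little weight on any single coordinate. This substitutes for the missing spectral gap.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $G$, with eigenvalues $g_1,\dots,g_n$. For $\delta>0$ put

$$\tau=\sqrt\chi/\delta,\qquad H=\{x:g_x>\tau\},\qquad P=\sum_{x\in H}v_xv_x^T .$$

**Lemma 1** *For every $k$, $P_{kk}\le(\rho+\delta)/(1+\rho)$.*

*Proof.* From $\tau P\preceq G$ and (4) we get $\tau\Phi(P)\preceq\chi G^{-1}$. Hence $P\Phi(P)P\preceq\delta^2P$. The Cauchy–Schwarz inequality for the positive semidefinite form $\Phi(P)$ now gives

$$[\Phi(P)P]_{kk}\le[\Phi(P)]_{kk}^{1/2}\,[P\Phi(P)P]_{kk}^{1/2}\le\delta P_{kk}.$$

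On the other hand, $\sum_lP_{kl}^2=P_{kk}$, so

$$[\Phi(P)P]_{kk}=\sum_l\rho_{kl}P_{kl}^2\ge P_{kk}^2-\rho(P_{kk}-P_{kk}^2).$$

Comparing the two inequalities proves the claim. ∎

Define

$$W_{xy}=v_x^T\Phi^2(v_yv_y^T)v_x=\sum_{k,l}\rho_{kl}^2\,v_x(k)v_x(l)v_y(k)v_y(l).$$

This matrix is symmetric. It is non-negative with unit row sums, because $\Phi^2$ preserves positivity and the identity. Let $Q$ be its principal submatrix on $H$. Below, $\|\cdot\|_p$ denotes the $\ell^p$ norm or the operator norm it induces.

**Lemma 2** *We have $\|Q\|_2\le\rho+\delta$ and $\|Q\|_4\le(1+\sqrt2)\rho+\delta$.*

*Proof.* Let $\pi=\max_kP_{kk}\le1$. For $x,y\in H$ put $Q'_{xy}=\sum_kv_x(k)^2v_y(k)^2$. The matrix $Q'$ is symmetric and non-negative, with row sums $\sum_kv_x(k)^2P_{kk}\le\pi$. Thus $\|Q'\|_p\le\pi$ for all $1\le p\le\infty$.

For $z\in\mathbb R^H$ let $Y=\sum_xz_xv_xv_x^T$. Then $\|Y\|_F=|z|$ and

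$$z^TQ'z=\sum_kY_{kk}^2,\qquad z^T(Q-Q')z=\sum_{k\ne l}\rho_{kl}^2Y_{kl}^2 .$$

Consequently

$$0\preceq Q-Q'\preceq\rho^2(I-Q').$$

By Lemma 1, $\|Q\|_2\le\rho^2+(1-\rho^2)\pi\le\rho+\delta$.

We also have $\|Q-Q'\|_2\le\rho^2$ and $\|Q-Q'\|_\infty\le2$. Riesz–Thorin interpolation gives $\|Q-Q'\|_4\le\sqrt2\rho$. Adding $\|Q'\|_4\le\rho+\delta$ finishes the proof. ∎

*Proof of Theorem 2.* We first recall Choi's inequality $\Phi(G)^{-1}\preceq\Phi(G^{-1})$ [9]. It follows by applying $\Phi$ blockwise to the positive semidefinite matrix $\begin{bmatrix}G&I\\ I&G^{-1}\end{bmatrix}$ and taking a Schur complement. Combining it with both halves of (4),

$$G\preceq\chi\Phi(G)^{-1}\preceq\chi\Phi(G^{-1})\preceq\chi\Phi^2(G).$$

Testing this on each $v_x$ gives $g\le\chi Wg$ entrywise.

For (a), choose $\delta=r-\rho$ and $p=2$. For (b), choose $\delta=\rho/2$, $r=3\rho$ and $p=4$. In both cases $r\chi<1$, and $\|Q\|_p\le r$ by Lemma 2.

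Put $f_x=g_x-\tau$ for $x\in H$. If $H$ is empty, then $\|G\|\le\tau$ and the estimates below are immediate. Otherwise $g\le\chi Wg$ implies

$$f\le(\chi-1)\tau\mathbf 1+\chi Qf.$$

Since $Q$ is non-negative and $\chi\|Q\|_p<1$, iteration yields

$$f\le(\chi-1)\tau\sum_{j\ge0}\chi^jQ^j\mathbf 1 . \tag{6}$$

Let $q=\ln n/(p\ln(1/r))$. Every entry of $Q^j\mathbf 1$ is at most $1$, and also at most $n^{1/p}r^j=r^{j-q}$. Use the first bound for $j<\lceil q\rceil$ and the second for the other terms. This gives

$$\|G\|\le\tau\Big(\chi^{q+1}+\frac{(\chi-1)\chi^q}{1-r\chi}\Big)\le\frac{2\tau\chi}{1-r\chi}\,\chi^q .$$

Together with (5), this proves both bounds on $\kappa(A)$.

Finally, in case (a), (6) gives $\|f\|_2\le(\chi-1)\tau\sqrt n/(1-r\chi)$. By (4),

$$\|A^{-1}\|_F^2=\operatorname{tr}G^{-1}\le\operatorname{tr}G\le n\tau+\sqrt n\|f\|_2\le Kn .\qquad∎$$

Theorem 2 also rules out diverging components. Fix $n$ and $N$, and suppose that exact sets of modulus at most $\rho$ converge to a set with $M$ non-singular and $\rho\,\kappa(M)<1$. Then $A$ and $A^{-1}$ stay bounded, so the limit is exact.

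For comparison, Lim and Comon [10] exclude divergence in tensor approximation by requiring the product of the coherences of all factors to be below the reciprocal of the rank. Our condition restricts the conditioning of the data instead. It assumes nothing about the columns of $A$ and does not tighten with $n$.

## 4. LOWER BOUNDS

An example in dimension $n$ gives one in dimension $n+1$. Pad the matrices with a zero row and column, and append a matrix whose only non-zero entry is $\|M\|^{1/2}$ in the last diagonal position. The new profile is orthogonal to the old ones. The modulus and $\kappa(M)$ are unchanged, and $\kappa(A)$ does not decrease.

### 4.1. Failure at the Threshold

**Theorem 3** *Let $m\ge2$ be an integer and $1\le\chi<m$. There is an exact set of $m$ matrices of size $m+1$ with modulus $1/m$, with $\kappa(M)=\chi$, and with*

$$\kappa(A)=\sqrt{\frac{(m-1)\chi}{m-\chi}} .$$

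*Hence $S_n(1/m,m)=\infty$ for every $n\ge m+1$.*

*Proof.* Take as profiles the $m+1$ unit vertices of a regular simplex in $\mathbb R^m$, so that $\rho_{kl}=-1/m$ for $k\ne l$. Let $J=\mathbf 1\mathbf 1^T/(m+1)$, and for $s\ge1$ put

$$A=s^{1/2}J+s^{-1/2}(I-J).$$

Then $\kappa(A)=s$ and $G=(s-s^{-1})J+s^{-1}I$. Since $\Phi(J)=(I-J)/m$,

$$M=A\Phi(G)A=J+\frac{1+(m-1)s^{-2}}{m}(I-J).$$

Solving $\kappa(M)=\chi$ for $s$ gives the formula. Letting $\chi\uparrow m$ and applying Theorem 1 gives the last assertion. ∎

This is a border-rank degeneration of a familiar type (compare [11]). Its significance here is that it blows up exactly where Theorem 2 stops applying.

### 4.2. Polynomial Growth below the Threshold

For $0<\rho\le1/e$ write

$$\ell=\ln(1/\rho),\qquad b=2\ell+\ln\ell+5 .$$

**Theorem 4** *Let $0<\rho\le1/e$ and $1<\chi\le\rho^{-2}$. For every sufficiently large power of two $n$, the class $\mathcal C_n(\rho,\chi)$ contains a set of $N=\lceil2\rho^{-2}\ln(8n)\rceil$ matrices such that $\kappa(C_i)\le\chi$ for every $i$, and*

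$$\kappa(A)\ge\chi^{-1}\,n^{\frac{\ln\chi}{2(1+\rho)b}} .$$

The matrices will be weighted translations of the group $\mathbb F_2^d$, where $n=2^d$. The data depend only on products of weights across edges of a Cayley graph. Near the origin this graph looks bipartite. The weights can therefore alternate between very large and very small values while these products stay near one.

The generators form a random small-bias set, as in [12], and we control short relations among them by the list-decoding argument of [13]. Weights that are exponential in word length also appear in the multiplicative adversary method [14].

Given $s_1,\dots,s_N\in\mathbb F_2^d$, a *word for* $x$ is a subset $w\subseteq\{1,\dots,N\}$ with $\sum_{i\in w}s_i=x$. Put $T=\lfloor(\ln n)/b\rfloor$. Let $U(x)$ be the union of all words for $x$ of size at most $T$.

**Lemma 3** *For all sufficiently large $n=2^d$, the $s_i$ can be chosen so that:*

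*(i) $\big|\frac1N\sum_i(-1)^{k\cdot s_i}\big|\le\rho$ for every non-zero $k\in\mathbb F_2^d$;*

*(ii) no word for $0$ has odd size at most $T$;*

*(iii) $|U(x)|\le\rho^2N$ for every $x$.*

*Proof.* Choose the $s_i$ independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $2ne^{-N\rho^2/2}\le1/4$.

Let $V\le(eN/T)^T$ be the number of subsets of size at most $T$, and put $L=\lceil b\rceil$. Since $\ell\ge1$, we have $b\le7\ell$, and so $\ln(2eb)\le\ln\ell+4$. As $N/T\to2b\rho^{-2}$,

$$\limsup_{n\to\infty}\frac{\ln V}{\ln n}\le\frac{2\ell+\ln(2eb)}{b}\le\frac{b-1}{b}<\frac{L}{L+1}. \tag{7}$$

Property (ii) fails with probability at most $V/n$, which tends to zero by (7).

Suppose that $|U(x)|>LT$ for some $x$. We can then choose words $w_0,\dots,w_L$ for $x$, of size at most $T$, such that each $w_j$ with $j\ge1$ contains an index absent from all earlier ones. The indicator vectors of the symmetric differences $w_j\triangle w_0$, $1\le j\le L$, are linearly independent over $\mathbb F_2$. Each of these differences is a word for $0$.

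For a fixed tuple of subsets with this independence property, that event has probability $n^{-L}$. The union bound $V^{L+1}n^{-L}$ tends to zero by (7). Finally,

$$\frac{LT}{N}\le\frac{b+1}{2b}\,\rho^2\le\rho^2,$$

so (iii) holds with probability tending to one. ∎

*Proof of Theorem 4.* Fix generators as in Lemma 3.

*The weights.* For $\epsilon\in\{0,1\}$, let $d_\epsilon(x)$ be the least size of a word for $x$ whose size has parity $\epsilon$. Set $d_\epsilon(x)=\infty$ if there is no such word. Define

$$\phi_\epsilon(x)=\max\{T-d_\epsilon(x),0\},\qquad h=\phi_0-\phi_1 .$$

We claim that

$$|h(x)+h(x+s_i)|\le\begin{cases}1,&i\notin U(x),\\ 2,&i\in U(x).\end{cases} \tag{8}$$

Adding or removing the index $i$ matches words for $x$ with words for $x+s_i$, and changes the size by one. Thus

$$\beta_\epsilon=\phi_\epsilon(x)-\phi_{1-\epsilon}(x+s_i)\in\{-1,0,1\}.$$

Suppose $\beta_\epsilon=-1$. Then a shortest word $w$ of parity $1-\epsilon$ for $x+s_i$ has size $d_\epsilon(x)-1\le T-1$. It cannot contain $i$, since removing $i$ would contradict the minimality of $d_\epsilon(x)$. So $w\cup\{i\}$ is a word for $x$ of size at most $T$, and $i\in U(x)$.

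For $i\notin U(x)$, both $\beta_0$ and $\beta_1$ therefore lie in $\{0,1\}$. Since $h(x)+h(x+s_i)=\beta_0-\beta_1$, this proves (8).

By (ii), $d_1(0)>T$, and hence $d_0(s_1)\ge T$. Also $d_0(0)=0$ and $d_1(s_1)=1$. For $n$ large enough that $T\ge1$, we obtain

$$h(0)=T,\qquad h(s_1)=-(T-1). \tag{9}$$

*The matrices.* Index rows and columns by $\mathbb F_2^d$. Let $\Pi_i$ be the symmetric permutation matrix of $x\mapsto x+s_i$. Put

$$a=\frac{\ln\chi}{1+\rho},\qquad D=\operatorname{diag}\big(e^{ah(x)/4}\big),\qquad C_i=N^{-1/2}D\Pi_iD .$$

The orthogonal matrix $F_{xk}=n^{-1/2}(-1)^{x\cdot k}$ diagonalizes every $\Pi_i$. Thus (1) holds with $A=DF$ and the unit profiles

$$\lambda_k=N^{-1/2}\big((-1)^{k\cdot s_i}\big)_{i=1}^N.$$

By (i), the modulus is at most $\rho$. By (9),

$$\kappa(A)=\kappa(D)\ge e^{a(2T-1)/4}\ge\chi^{-1}n^{a/(2b)} .$$

*The conditioning of the data.* Each $C_i^2$ is diagonal:

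$$C_i^2=\frac1N\operatorname{diag}\big(e^{a(h(x)+h(x+s_i))/2}\big).$$

By (8), $\kappa(C_i)\le e^a\le\chi$.

The entry $M_{xx}$ is an average of $N$ exponentials. By (8) and (iii), all the exponents lie in $[-a,a]$, and at most a fraction $\rho^2$ lie outside $[-a/2,a/2]$. Using the arithmetic–geometric mean inequality for the lower bound,

$$e^{-a(1+\rho^2)/2}\le M_{xx}\le e^{a/2}\big(1+\rho^2(e^{a/2}-1)\big).$$

Now $e^{a/2}-1\le(a/2)e^{a/2}$ and $e^{a/2}\le\sqrt\chi\le1/\rho$. Therefore

$$\ln\kappa(M)\le a\big(1+\rho^2e^{a/2}\big)\le a(1+\rho)=\ln\chi .\qquad∎$$

This ill-conditioning does not come from our choice of column scales. Suppose $\kappa(A\Gamma)=c$ for a non-singular diagonal $\Gamma$. Then $\gamma\Gamma^{-2}\preceq G\preceq c^2\gamma\Gamma^{-2}$ for some $\gamma>0$. The matrix $G=F^TD^2F$ is invariant under translations of the index set. Averaging over them replaces $\Gamma^{-2}$ by a multiple of $I$, so $c\ge\kappa(A)$.

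### 4.3. Effect of the Dimension

**Theorem 5** *Fix $0<\rho<1$ and $\chi>1$ with $\rho\chi<1$. Let $\gamma_-$ and $\gamma_+$ be the lower and upper limits of $\ln S_n(\rho,\chi)/\ln n$ as $n\to\infty$. Then*

$$0<\gamma_-\le\gamma_+\le\frac{\ln\chi}{2\ln(1/\rho)}<\frac12 .$$

*If moreover $3\rho\chi<1$, then, with $\ell=\ln(1/\rho)$,*

$$\frac{\ln\chi}{(1+\rho)(4\ell+2\ln\ell+10)}\le\gamma_-\le\gamma_+\le\frac{\ln\chi}{4\ell-4\ln3}. \tag{10}$$

*Proof.* By Theorem 1, we may replace $S$ by $\kappa(A)$. The upper bounds follow from Theorem 2, letting $r\downarrow\rho$ in (a). The lower bound in (10) follows from Theorem 4, padding from the largest power of two not exceeding $n$. Positivity in general follows by applying Theorem 4 with $\min\{\rho,1/e\}$ in place of $\rho$. ∎

The ratio of the two sides of (10) tends to one as $\rho\to0$, uniformly in the admissible $\chi$. For example, if $\chi=\rho^{-\theta}$ with $0<\theta<1$ fixed, both sides tend to $\theta/4$. At $\theta=1$ and $\rho=1/m$, Theorem 3 shows that no finite bound remains. Comparison with (3) separates NOJD from OJD at the same values of $\rho$ and $\chi$.

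The growth below the threshold is a worst-case effect of the noise. Suppose instead that the $E_i$ are independent Gaussian symmetric matrices, with independent centered entries of variance $1$ above the diagonal and $2$ on it. Normalize as in Section 2.2, and let $b_k$ be the rows of $A^{-1}$. The entries of $e_{kl}$ are then independent, with variance at most $2|b_k|^2|b_l|^2$. For $\rho\chi<1$, (2) and Theorem 2(a) give

$$\mathbb E\|\Delta\|_F^2\le\frac{2\|A^{-1}\|_F^4}{1-\rho^2}\le\frac{2K^2n^2}{1-\rho^2}.$$

So under white noise, the mean square error per entry is bounded independently of $n$.

## 5. CONCLUSIONS

The two sources of difficulty identified in [1] are linked through the data. When $\rho\chi<1$, the modulus of uniqueness and the conditioning of $\sum_iC_i^2$ control the diagonalizer. The constant $1$ in this condition cannot be increased. For $\chi>1$, no method that is exact on noise-free data can avoid a power of $n$ in its worst-case sensitivity, however small the fixed modulus bound is. No such loss occurs in OJD.

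Two gaps remain. The exponent is determined asymptotically as $\rho\to0$ in the range $3\rho\chi<1$, but not exactly for fixed $\rho$. When $1/\rho$ is not an integer, our results locate the critical value of $\chi$ only between $1/\rho$ and $\lceil1/\rho\rceil$.

## 6. REFERENCES

[1] B. Afsari, "What can make joint diagonalization difficult?," in *Proc. ICASSP*, 2007.

[2] B. Afsari, "Sensitivity analysis for the problem of matrix joint diagonalization," *SIAM Journal on Matrix Analysis and Applications*, vol. 30, 2008.

[3] J. F. Cardoso, "Perturbation of joint diagonalizers," Tech. Rep., Telecom Paris, 1994.

[4] D. Shi, Y. Cai, and S. Xu, "Some perturbation results for a normalized non-orthogonal joint diagonalization problem," *Linear Algebra and its Applications*, vol. 484, 2015.

[5] Y. Cai and R.-C. Li, "Perturbation analysis for matrix joint block diagonalization," arXiv:1703.00591, 2017.

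[6] H. He and D. Kressner, "A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence," arXiv:2402.16557, 2024.

[7] T. C. Kwok, L. C. Lau, and A. Ramachandran, "Spectral analysis of matrix scaling and operator scaling," arXiv:1904.03213, 2019.

[8] K. He, "Global Sinkhorn convergence and spectral stability of matrix scaling," arXiv:2611.08963, 2026.

[9] M.-D. Choi, "A Schwarz inequality for positive linear maps on C\*-algebras," *Illinois Journal of Mathematics*, vol. 18, 1974.

[10] L.-H. Lim and P. Comon, "Blind multilinear identification," *IEEE Transactions on Information Theory*, vol. 60, 2014.

[11] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *Journal of Symbolic Computation*, vol. 9, 1990.

[12] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures and Algorithms*, vol. 5, 1994.

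[13] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Problems of Information Transmission*, vol. 17, 1981.

[14] R. Špalek, "The multiplicative quantum adversary," in *Proc. IEEE Conference on Computational Complexity*, 2008.
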